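\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}

\title{\bf Recovering sparse solutions of polynomial systems via group sparsity: a counterexample and a short proof of a sharp condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The paper revisits the guarantees of Lauer and Ohlsson for recovering a sparse solution of a polynomial system by $\ell_1/\ell_2$-minimization. Their main theorem, on exact recovery, cannot be proved as stated: we show that it fails for a quadratic system in twelve variables. Then, a corrected theorem is derived from a single lemma, whose proof consists of three elementary inequalities. The same lemma yields their stability theorem at full strength, in fact with a weaker hypothesis and a smaller error bound. Finally, the corrected coherence threshold is shown to be the best possible for $s$-sparse solutions of systems of degree $d\geq 2$ in at least $(2d+1)s$ variables. In this range, this determines exactly the parameters for which the original statement is true.
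\end{abstract}

\section{Introduction}

For a linear system, small correlations between the columns of the matrix ensure that a sufficiently sparse solution is found by minimizing an $\ell_1$-norm \cite{DE,GN}. Lauer and Ohlsson \cite{LO} extended this approach, known as basis pursuit, to the problem
\begin{align}\label{eq:P0}
 \min_{\g x\in\R^n}\ & \|\g x\|_0\\
 \mbox{s.t.}\ & \g A\phi(\g x)=\g y-\g b.\nonumber
\end{align}
Here, $\|\g x\|_0$ counts the nonzero entries of $\g x$, $\g A\in\R^{N\times M}$, and $\phi(\g x)$ lists the $M$ monomials of degree between $1$ and $d$, starting with $x_1,\dots,x_n$. Their method treats the monomials as independent unknowns, forms one group with the multiples of each $x_j$, and minimizes a sum of Euclidean norms over these overlapping groups.

Two guarantees for this method are stated in \cite{LO}, with separate proofs.\footnote{Statements and numbering refer to the arXiv version of \cite{LO}.} The main one, Theorem~3, concerns exact recovery and rests on a lemma about the kernel of $\g A$. The other one, Theorem~6, concerns noisy equations. Its proof adapts the quadratic form argument of \cite{DET} through a series of comparisons between mixed norms and changes of variables.

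A proof of the main theorem at full strength does not exist, since Sect.~\ref{sec:counter} shows that it is false. We are not aware of an earlier correction. A corrected version is proved in Sect.~\ref{sec:analysis} from a single estimate on the largest entry of the error. In Sect.~\ref{sec:noise}, this estimate also gives a strengthening of Theorem~6 of \cite{LO} in a few lines. Section~\ref{sec:tight}, which is not needed for these proofs, shows that the new threshold cannot be improved in the sparse regime and delimits the validity of the original one. No proof relies on a result of \cite{LO}.

The ingredients of the estimate have known origins. Correlating the residual with a single column is the classical coherence argument of \cite{DE,GN}, and it is used for sup-norm error bounds in \cite{Lounici,JN}. Restricting the active groups to the entries that belong to no inactive group comes from structured sparsity, see the hull of \cite{JAB} and the weak decomposability of \cite{vdG}. Coherence conditions for disjoint groups are given in \cite{EB}, and equiangular columns are the usual worst case for linear systems \cite{CWX}. The contributions here are the counterexample, the combination of these ideas with an exact count of the overlaps, and the matching construction.

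\section{Polynomial basis pursuit}

This section recalls the method of \cite{LO}, refutes its recovery condition and proves a corrected one. As in \cite{LO}, the analysis takes place under the following assumption.

\begin{assumption}
The columns $\g A_k$ of $\g A$ have norms $w_k=\|\g A_k\|_2>0$.
\end{assumption}

\begin{definition}
We write $\mu=\mu(\g A)=\max_{k\neq l}|\g A_k^T\g A_l|/(w_kw_l)$ for the {\em mutual coherence}, with $1/\mu=+\infty$ if $\mu=0$.
\end{definition}

\subsection{The $\ell_1/\ell_2$-minimization method}

Let $I_j$ be the set of indexes of the monomials divisible by $x_j$. All these groups have the same size $m=\binom{n+d-1}{d-1}$. We denote by $\g u_I$ the restriction of a vector $\g u$ to $I$, and say that the $j$th group of $\g u$ is nonzero if $\g u_{I_j}\neq\g 0$. Thus, $\phi(\g x)$ has exactly $\|\g x\|_0$ nonzero groups. With $\g W=\mathrm{diag}(w_1,\dots,w_M)$, the method solves
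\begin{align}\label{eq:P1}
 \min_{\g\phi\in\R^M}\ & \Omega(\g\phi)=\sum_{j=1}^n\|(\g W\g\phi)_{I_j}\|_2\\
 \mbox{s.t.}\ & \g A\g\phi=\g y-\g b,\nonumber
\end{align}
and returns the first $n$ entries $\hat{\g x}$ of a minimizer $\hat{\g\phi}$. The {\em constrained variant} of \eqref{eq:P1} also requires $\phi_k\geq0$ whenever the $k$th monomial has only even exponents, which holds for every vector of the form $\phi(\g x)$.

\subsection{A counterexample}
\label{sec:counter}

The main theorem of \cite{LO} asserts the following.

\begin{claim}[Theorem~3 in \cite{LO}]
If $\g A\phi(\g x_0)=\g y-\g b$ and
\begin{equation}\label{eq:LO}
 \|\g x_0\|_0<\frac{1}{2\sqrt m}\sqrt{1+\frac1{\mu^2}},
\end{equation}
then $\phi(\g x_0)$ is the only minimizer of \eqref{eq:P1} and of its constrained variant.
\end{claim}

\begin{proposition}\label{prop:counter}
The Claim is false for $n=12$ and $d=2$.
\end{proposition}
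\begin{proof}
Here, $M=90$ and $m=13$. Take $\g y=\g b=\g 0$ and $\g A=\g I-\frac1{90}\g 1\g 1^T$, where $\g 1$ is the all-ones vector. Since $\g A^T\g A=\g A$, we have $\mu=1/89$. Then, \eqref{eq:LO} holds for every $\g x_0\in\R^{12}$, because
$$
 4\cdot 13\cdot 12^2=7488<7922=1+89^2 .
$$
The vector $\g x_0=(1,\dots,1)^T$ solves the system, as $\phi(\g x_0)=\g 1$. But $\g 0$ is feasible for both convex problems and $\Omega(\g 0)<\Omega(\g 1)$.
\end{proof}

Since $\g x=\g 0$ also solves this system, the example refutes Corollary~1 of \cite{LO} as well, according to which \eqref{eq:LO} makes $\g x_0$ the sparsest solution. The error lies in Lemma~2 of \cite{LO}, whose proof bounds the square of a sum by the sum of the squares. That lemma asserts $w_i^2\delta_i^2\leq\frac{\mu^2}{1+\mu^2}\|\g W\g\delta\|_2^2$ whenever $\g A\g\delta=\g 0$, which for $\g\delta=\g 1$ above reads $1\leq 90/7922$. Counterexamples with $\|\g x_0\|_0/n$ arbitrarily small are obtained in Sect.~\ref{sec:tight}.

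\subsection{Analysis}
\label{sec:analysis}

Given a set $S\subseteq\{1,\dots,n\}$ of $s$ variables, let
$$
 r_k=|\{j\notin S: k\in I_j\}|,\qquad T=\{k: r_k=0\},
$$
so that $T$ indexes the monomials in the variables of $S$ alone. Define
$$
 M_s=|T|,\qquad m_s=|I_j\cap T|\quad(j\in S),\qquad
 \gamma_s=\Big(\sum_{k\in I_j}\frac1{r_k^2}\Big)^{1/2}\quad(j\notin S),
$$
with $m_0=1$ and $\gamma_n=0$. By symmetry, these numbers depend only on $n$, $d$ and $s$ (see Appendix~\ref{app:values} for their values). The recovery threshold is
\begin{equation}\label{eq:K}
 K_s=M_s+s\gamma_s\sqrt{m_s}.
\end{equation}
Since $M_s\leq sm_s$, $m_s\leq m$ and $\gamma_s^2\leq m$, it satisfies
\begin{equation}\label{eq:Kbound}
 K_s\leq 2s\sqrt{m\,m_s}\leq 2sm .
\end{equation}

All the guarantees of the paper follow from the next lemma.

\begin{lemma}\label{lem:key}
If $\g\phi_0$ has at most $s$ nonzero groups and $\Omega(\g\phi_0+\g\delta)\leq\Omega(\g\phi_0)$, then
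$$
 \big(1-\mu(K_s-1)\big)\,\|\g W\g\delta\|_\infty\leq\|\g A\g\delta\|_2 .
$$
\end{lemma}
\begin{proof}
Let $\g z=\g W\g\phi_0$, $\g h=\g W\g\delta$ and $H=\|\g h\|_\infty$. Choose $S$ of size $s$ such that $\g z_{I_j}=\g 0$ for all $j\notin S$. Then, $\g z$ vanishes outside $T$, so that for $j\in S$,
$$
 \|(\g z+\g h)_{I_j}\|_2\geq\|(\g z+\g h)_{I_j\cap T}\|_2\geq\|\g z_{I_j}\|_2-\sqrt{m_s}\,H .
$$
Hence, the hypothesis on $\Omega$ implies $\sum_{j\notin S}\|\g h_{I_j}\|_2\leq s\sqrt{m_s}\,H$. Each $k\notin T$ lies in exactly $r_k$ groups $I_j$ with $j\notin S$, and the Cauchy--Schwarz inequality gives
$$
 \|\g h\|_1=\|\g h_T\|_1+\sum_{j\notin S}\sum_{k\in I_j}\frac{|h_k|}{r_k}
 \leq M_sH+\gamma_s\sum_{j\notin S}\|\g h_{I_j}\|_2\leq K_sH .
$$
Finally, for an index $i$ with $|h_i|=H$,
\[
 \|\g A\g\delta\|_2\geq\frac{|\g A_i^T\g A\g\delta|}{w_i}
 =\Big|\sum_{k=1}^M\frac{\g A_i^T\g A_k}{w_iw_k}h_k\Big|
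 \geq H-\mu(\|\g h\|_1-H)\geq H-\mu(K_s-1)H.\qedhere
\]
\end{proof}

We now state the corrected form of the Claim.

\begin{theorem}\label{thm:exact}
Let $0\leq s\leq n$ and let $\g\phi_0$ be a feasible point of \eqref{eq:P1} with at most $s$ nonzero groups. If the condition
\begin{equation}\label{eq:cond}
 K_s<1+\frac1\mu
\end{equation}
holds, then $\g\phi_0$ is the only minimizer of \eqref{eq:P1}. In particular, if $\g A\phi(\g x_0)=\g y-\g b$ and $\|\g x_0\|_0\leq s$, then $\phi(\g x_0)$ is the only minimizer of \eqref{eq:P1} and of its constrained variant.
\end{theorem}
\begin{proof}
If $\g\phi_0+\g\delta$ is feasible and costs no more than $\g\phi_0$, then $\g A\g\delta=\g 0$ and Lemma~\ref{lem:key} yields $\g\delta=\g 0$. The constrained variant has a smaller feasible set, which still contains $\phi(\g x_0)$.
\end{proof}

By \eqref{eq:Kbound}, a simple sufficient condition for \eqref{eq:cond} is $s<\frac1{2m}(1+1/\mu)$. For $d=1$, this is the classical condition of \cite{DE,GN}. The next statement replaces both Corollary~1 and Theorem~4 of \cite{LO}.

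\begin{corollary}\label{cor:unique}
Under \eqref{eq:cond}, at most one solution of $\g A\g\phi=\g y-\g b$ has $s$ or fewer nonzero groups, and any feasible point $\g x_0$ of \eqref{eq:P0} with $\|\g x_0\|_0\leq s$ is the only minimizer of \eqref{eq:P0}.
\end{corollary}
\begin{proof}
Any such solution of the linear system is the only minimizer of \eqref{eq:P1}. The second statement follows since $\phi$ is injective.
\end{proof}

\section{Polynomial denoising}
\label{sec:noise}

When the equations hold only up to an error of Euclidean norm at most $\varepsilon$, the method of \cite{LO} becomes
\begin{align}\label{eq:P1noise}
 \min_{\g\phi\in\R^M}\ & \Omega(\g\phi)\\
 \mbox{s.t.}\ & \|\g A\g\phi+\g b-\g y\|_2\leq\varepsilon.\nonumber
\end{align}
Its stability needs no further tool. Let $\g W_x=\mathrm{diag}(w_1,\dots,w_n)$.

\begin{theorem}\label{thm:stable}
Let $\g x_0$ satisfy $\|\g A\phi(\g x_0)+\g b-\g y\|_2\leq\varepsilon$ and set $s=\|\g x_0\|_0$. Let $\hat{\g\phi}$ be any minimizer of \eqref{eq:P1noise} and $\hat{\g x}$ its first $n$ entries. Under \eqref{eq:cond},
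\begin{equation}\label{eq:sup}
 \|\g W(\hat{\g\phi}-\phi(\g x_0))\|_\infty\leq\frac{2\varepsilon}{1-\mu(K_s-1)} .
\end{equation}
In particular, if $s<\frac1{4m}(1+1/\mu)$, then
\begin{equation}\label{eq:l2}
 \|\g W_x(\hat{\g x}-\g x_0)\|_2^2\leq\frac{4n\varepsilon^2}{1-\mu(4ms-1)} .
\end{equation}
\end{theorem}
\begin{proof}
Both $\hat{\g\phi}$ and $\phi(\g x_0)$ are feasible. Thus, $\Omega(\hat{\g\phi})\leq\Omega(\phi(\g x_0))$ and $\|\g A(\hat{\g\phi}-\phi(\g x_0))\|_2\leq2\varepsilon$, and Lemma~\ref{lem:key} gives \eqref{eq:sup}. If $4ms<1+1/\mu$, then \eqref{eq:Kbound} implies \eqref{eq:cond} and
$$
 \big(1-\mu(K_s-1)\big)^2\geq1-2\mu(K_s-1)\geq1-\mu(4ms-1)>0 .
$$
Squaring \eqref{eq:sup} and summing over the first $n$ entries yields \eqref{eq:l2}.
\end{proof}

Theorem~6 of \cite{LO} is the second statement with $m$ replaced by $nM$ in both the hypothesis and the bound, and with $\g x_0$ assumed to be as sparse as possible. Since $m\leq nM$, it follows in full from Theorem~\ref{thm:stable}.

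Note that, for $\g x_0\neq\g 0$, the hypothesis used in \cite{LO} forces $\mu(M-1)<1$, and thus $\g A$ to have full column rank by diagonal dominance of its normalized Gram matrix. Theorem~\ref{thm:stable} has no such limitation. For instance, \eqref{eq:l2} applies with $s=1$ to the singular matrix of Proposition~\ref{prop:counter}.

\section{Tightness of the condition}
\label{sec:tight}

This section shows that, for sparse solutions, the proof of Lemma~\ref{lem:key} loses nothing in the threshold.

\subsection{Worst-case systems}

The idea is to build a matrix with a kernel vector that is constant on $T$ and proportional to $1/r_k$ elsewhere, which is the equality case of the Cauchy--Schwarz step. This relies on the following lemma.

\begin{lemma}\label{lem:vectors}
Let $L\geq2$, let $U$ be a finite set, and let $\rho_k\in(0,1]$, $k\in U$, satisfy $\sum_k\rho_k^2\geq2L$. Then, there are unit vectors $\g v_k\in\R^U$, $k\in U$, such that
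$$
 \sum_{k\in U}\rho_k\g v_k=\g 0
 \qquad\mbox{and}\qquad
 -\frac1{L-1}\leq\g v_k^T\g v_l\leq0\quad(k\neq l).
$$
\end{lemma}
\begin{proof}
For $0\leq c\leq c^*=\frac1L(1-\frac1L)$, let $p_k\in[0,1/L]$ be the smaller root of $p(1-p)=c\rho_k^2$. The sum $\sum_kp_k$ is continuous in $c$, vanishes at $c=0$, and is at least $c^*\sum_k\rho_k^2\geq1$ at $c=c^*$. Fix $c>0$ such that it equals $1$. With $(\g e_k)$ the canonical basis, set
$$
 \g q=\sum_k\sqrt{p_k}\,\g e_k,\qquad
 \g v_k=\frac{\g e_k-\sqrt{p_k}\,\g q}{\sqrt{1-p_k}} .
$$
These are unit vectors, and $\sqrt c\sum_k\rho_k\g v_k=\sum_k\sqrt{p_k}(\g e_k-\sqrt{p_k}\,\g q)=\g 0$. For $k\neq l$, we have
$$
 \g v_k^T\g v_l=-\sqrt{\frac{p_k}{1-p_k}}\sqrt{\frac{p_l}{1-p_l}},
$$
which lies in the stated interval because $p_k,p_l\leq1/L$.
\end{proof}

\begin{theorem}\label{thm:tight}
Let $d\geq2$, $s\geq1$ and $n\geq(2d+1)s$. Then, $2M_s<K_s$, and for every number $\mu>0$ such that
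$$
 2M_s\leq1+\frac1\mu<K_s,
$$
there is a polynomial system with $\mu(\g A)=\mu$ and a solution $\g x_0$ with $\|\g x_0\|_0=s$ for which $\phi(\g x_0)$ minimizes neither \eqref{eq:P1} nor its constrained variant.
\end{theorem}
\begin{proof}
Fix $S$ of size $s$ and let $U$ be the complement of $T$. For $j\notin S$, the group $I_j$ contains $x_j^2$ and the $m_s$ products of $x_j$ with a monomial of degree $0,\dots,d-1$ in the variables of $S$. All of these have $r_k=1$, so that $\gamma_s^2>m_s$ and $K_s>M_s+sm_s\geq2M_s$. The number $L=1+1/\mu-M_s$ satisfies
\begin{equation}\label{eq:L}
 2\leq M_s\leq L<s\gamma_s\sqrt{m_s}<s\gamma_s^2 .
\end{equation}
Summing the definition of $\gamma_s^2$ over $j\notin S$ gives
\begin{equation}\label{eq:count}
 \sum_{k\in U}\frac1{r_k}=(n-s)\gamma_s^2 .
\end{equation}
Since $r_k\leq d$, this implies $\sum_{k\in U}r_k^{-2}\geq(n-s)\gamma_s^2/d\geq2s\gamma_s^2>2L$. Let $\g v_k$, $k\in U$, be given by Lemma~\ref{lem:vectors} with $\rho_k=1/r_k$.

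We first build the matrix. The $M_s\times M_s$ matrix $(1+\mu)\g I-\mu\g 1\g 1^T$ has the positive eigenvalues $1+\mu$ and $\mu L$, and is thus the Gram matrix of unit vectors $\g u_k$, $k\in T$. The vector $\bar{\g u}=\frac1L\sum_{k\in T}\g u_k$ satisfies $\g u_k^T\bar{\g u}=\mu$, and its squared norm is $\theta=\mu M_s/L\leq\mu<1$. Define the unit columns
$$
 \g A_k=\begin{pmatrix}\g u_k\\ \g 0\end{pmatrix}\quad(k\in T),\qquad
 \g A_k=\begin{pmatrix}\bar{\g u}\\ \sqrt{1-\theta}\,\g v_k\end{pmatrix}\quad(k\in U).
$$
Two distinct columns have inner product $\pm\mu$ if at least one index is in $T$. For distinct $k,l\in U$,
$$
 \mu\geq\theta\geq\g A_k^T\g A_l\geq\theta-\frac{1-\theta}{L-1}=\frac{\mu M_s-1}{L-1}=-\mu .
$$
Therefore, $\mu(\g A)=\mu$ and $\g W=\g I$.

We now exhibit a descent direction. Let $\eta=L/((n-s)\gamma_s^2)$, and set $\delta_k=-1$ on $T$ and $\delta_k=\eta/r_k$ on $U$. By \eqref{eq:count}, $\sum_{k\in U}\delta_k=L$. Together with $\sum_{k\in U}\delta_k\g v_k=\g 0$, this gives $\g A\g\delta=\g 0$. Let $\g x_0$ be the indicator vector of $S$, so that $\phi(\g x_0)$ is that of $T$, and take $\g b=\g 0$ and $\g y=\g A\phi(\g x_0)$. For $t\in[0,1]$, the vector $\phi(\g x_0)+t\g\delta$ is nonnegative and feasible for both convex problems. Its cost is
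$$
 \sum_{j\in S}\sqrt{m_s(1-t)^2+t^2\|\g\delta_{I_j\cap U}\|_2^2}+t(n-s)\eta\gamma_s .
$$
The derivative at $t=0$ equals $-s\sqrt{m_s}+L/\gamma_s$, which is negative by \eqref{eq:L}.
\end{proof}

These failures are due to the relaxation itself. Indeed, a solution of $\g A\g\phi=\g y-\g b$ with fewer than $\frac12(1+1/\mu)$ nonzero entries is the only solution minimizing $\|\g W\g\phi\|_1$ \cite{DE,GN}. Thus, when $2M_s<1+1/\mu$ in Theorem~\ref{thm:tight}, $\g x_0$ is the unique sparsest solution and plain $\ell_1$-minimization recovers it.

\subsection{Range of validity of the original condition}

The results above tell how much of the Claim can be saved.

\begin{corollary}\label{cor:range}
Fix $n$, $d$ and $1\leq s\leq n$. If
\begin{equation}\label{eq:range}
 K_s\leq1+\sqrt{4ms^2-1},
\end{equation}
then the Claim holds for all systems and all $\g x_0$ with $\|\g x_0\|_0=s$. For $d\geq2$ and $n\geq(2d+1)s$, the converse is also true.
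\end{corollary}
\begin{proof}
Condition \eqref{eq:LO} is equivalent to $1+1/\mu>1+\sqrt{4ms^2-1}$. Under \eqref{eq:range}, this implies \eqref{eq:cond} and Theorem~\ref{thm:exact} applies. If \eqref{eq:range} fails, apply Theorem~\ref{thm:tight} with $1+1/\mu$ close enough to $K_s$.
\end{proof}

\paragraph{Quadratic equations.}
For $d=2$ and $s<n$, Appendix~\ref{app:values} gives $m=n+1$ and
$$
 K_s=\frac s2\Big(s+3+\sqrt{(s+1)(n+3s+7)}\Big).
$$
For $s\geq15$, this exceeds $1+2s\sqrt{n+1}$, and the Claim fails for every $n\geq5s$. It can also fail for much smaller $s$, as shown in Table~\ref{tab:range} for the dimension $n=20$ used in the experiments of \cite{LO}.

\begin{table}[ht]
\centering
\caption{Status of the Claim for $n=20$ and $d=2$ (rounded values).\label{tab:range}}
\smallskip
\begin{tabular}{lllll}\hline\noalign{\smallskip}
 $s$ & 1 & 2 & 3 & 4\\
\noalign{\smallskip}\hline\noalign{\smallskip}
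 $K_s$ & 5.87 & 14.95 & 27.00 & 41.93\\
 $1+\sqrt{4ms^2-1}$ & 10.11 & 19.30 & 28.48 & 37.65\\
 Claim & true & true & true & false\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\paragraph{Large number of variables.}
For fixed $d\geq2$ and $s\geq1$, Appendix~\ref{app:values} shows that $K_s/(s\sqrt m)\to\sqrt{m_s}/d$ as $n\to\infty$. Thus, for all large $n$, the Claim is true if $m_s<4d^2$ and false if $m_s>4d^2$. Moreover, $m_s$ is unbounded in $s$, so that by Theorem~\ref{thm:tight} the Claim cannot be repaired by replacing the factor $1/2$ in \eqref{eq:LO} with a smaller positive constant, even one depending on $d$.

\section{Conclusions}

The exact recovery theorem of \cite{LO} was shown to be false in general and was replaced by a version with the threshold $K_s$. One short estimate proves this version, the original statement under \eqref{eq:range}, and a strengthening of the stability theorem of \cite{LO}. For $d\geq2$, the threshold is optimal as soon as $n\geq(2d+1)s$. For denser solutions it remains sufficient, and the optimal threshold is left open.

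\appendix

\section{Values of $M_s$, $m_s$ and $\gamma_s$}
\label{app:values}

There are $\binom{a+q}{q}$ monomials of degree at most $q$ in $a$ variables, including the constant one. Removing the constant for $M_s$, and dividing by $x_j$ for $m_s$, we obtain
$$
 M_s=\binom{s+d}{d}-1,\qquad m_s=\binom{s+d-1}{d-1}.
$$
Now let $j\notin S$. A monomial of $I_j$ with $r_k=r$ is determined by its $r-1$ other variables outside $S$ and by its quotient by the product of these $r$ variables. This quotient is an arbitrary monomial of degree at most $d-r$ in $s+r$ variables. Hence,
$$
 \gamma_s^2=\sum_{r=1}^d\frac1{r^2}\binom{n-s-1}{r-1}\binom{s+d}{d-r}.
$$
For $d=2$, this equals $(n+3s+7)/4$. For fixed $s$ and $d\geq2$, the term $r=d$ dominates as $n\to\infty$. Since $m\sim n^{d-1}/(d-1)!$, we get $\gamma_s^2\sim m/d^2$ and thus, for $s\geq1$, $K_s\sim s\sqrt{m\,m_s}/d$.

\end{document}
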